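\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gn}[1]{\|#1\|_{2,1}}

\title{Tracking Sparse Hawkes Networks at the Minimax Rate on Arbitrary Event Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Events on a network trigger further events, and the Hawkes model is widely used to forecast them and to infer who influences whom. Efficient methods attain fast rates for sparse networks under a restricted eigenvalue condition, which is known to hold only under statistical assumptions on the data. This paper shows that the condition can be dropped. We give a deterministic polynomial-time forecaster for $p$ actors observed up to time $T$. On every event stream with bounded activity, its log-likelihood regret is $\widetilde O(pT^{1/3}+(pT)^{1/3}V^{2/3})$ against every sparse, stable Hawkes network with total drift $V$ and an unknown influence function of bounded variation on each edge. This is minimax optimal up to logarithmic factors. For a known influence function and a network that changes $J$ times, the regret is $\widetilde O(p+J)$. The method also tracks the network itself: every such network is either close to its running estimate or is outperformed by its forecasts. The proof uses the fact that in an autoregression the covariates are also outcomes. A stream can be ill-conditioned only by being predictable, and the resulting gain pays for the ill-conditioning.
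\end{abstract}

\section{Introduction}
\label{sec:intro}
Many data sets record only the times at which the members of a large population act, with each action making certain others more likely. For instance:
\begin{itemize}
\item {\bf Neural recordings:} a spike excites a few of the recorded cells, after delays that differ from one connection to the next;
\item {\bf Social media:} a post prompts responses from a changing circle of readers; and
\item {\bf Financial markets:} a trade in one instrument provokes trades in related instruments.
\end{itemize}
In each case the network is sparse, it drifts, its delay profiles are unknown, and no statistical model describes it exactly.

Hall and Willett \cite{HW} proposed to treat such data by online learning. They use the Hawkes model \cite{Hawkes} only to define a loss and a class of competitors, and they bound the regret on every stream with bounded activity. For a fixed network and a known exponential influence function their bound has order $\sqrt T$, with a constant depending on $p$. A drifting network or a different influence function is charged through a deviation term that can grow linearly in $T$. Their bound does not concern the accuracy of the estimated network.

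Our goal is to determine how well this tracking problem can be solved in polynomial time. Earlier work falls into two groups. In the first, the data are arbitrary. Yang et al.\ \cite{Yang} allow unknown static influence functions and obtain logarithmic regret, but for a Tikhonov-regularized loss. For a fixed network and a known influence function, general-purpose methods give regret $\widetilde O(p\sqrt T)$ \cite{KW}, or logarithmic regret with a factor of at least $p^2$ \cite{HAK}. The rate $T^{1/3}V^{2/3}$ for drifting competitors is available with factors polynomial in the dimension \cite{BW,Wang}. Fast rates that depend on the sparsity require procedures not known to be efficient \cite{Ger}; enumerating sets of $\Delta$ parents takes time $p^{\Delta}$. Gaillard and Wintenberger \cite{GW} obtain intermediate rates efficiently, assuming strong convexity.

In the second group, fast rates are obtained from a restricted eigenvalue condition on the design \cite{Bacry}, or from related conditions verified for data that follow the model \cite{HRR,Cai}. Recent results on recovering the graph, including one for non-stationary processes \cite{MS,Link}, also assume the model. For regression there is a reason for such assumptions. Under a standard complexity hypothesis, efficient estimators with sparse output cannot avoid a dependence on the restricted eigenvalue \cite{ZWJ}.

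Combining the strengths of the two groups raises three difficulties:
\begin{itemize}
\item[(a)] the stream determines the design, and may make it singular;
\item[(b)] each edge has its own unknown, possibly discontinuous, influence function; and
\item[(c)] edges appear, drift and disappear at unrelated times.
\end{itemize}
We resolve all three, with running time and regret polynomial in the in-degree $\Delta$. The main observation is that the forecaster is scored on the same events that form its design. We show that the design is well conditioned wherever the forecaster's residuals are white and its rates are close to those of a stable network. Where the residuals are not white, the forecaster profits by betting on their correlations. Where the rates are not close, it profits from the curvature of the loss. These profits exceed the harm done to the forecasts for other actors. To our knowledge, this way of removing a design assumption is new, as is the resulting guarantee for network estimation on individual sequences.

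Several tools are borrowed. Choosing a forecast that neutralizes a family of bets is defensive forecasting \cite{VTS}. Our bettors use ideas from \cite{CMS,CO}, together with \cite{HAK,HS,HeW}. Centering an online learner on a sparse estimate appears in \cite{GW}. The passage from switching to drifting competitors by unbiased randomization is in \cite{Wang}. The formula for the spectrum of a Hawkes process \cite{Hawkes} lies behind Lemma~\ref{lem:design}.

The paper is organized as follows. Section~\ref{sec:prob} states the problem and Section~\ref{sec:online} develops the online learning tools. Section~\ref{sec:design} relates residuals to the conditioning of the design. Section~\ref{sec:alg} presents the forecaster and its guarantees, Section~\ref{sec:comp} its cost, and Section~\ref{sec:lower} a matching lower bound. The appendices contain the proofs and a table of notation.

\section{Problem Formulation}
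\label{sec:prob}
A \emph{stream} is a finite set of events at distinct times in $(0,T]$, each belonging to one of $p$ actors. Here $T\ge2$ is an integer, and $N_k$ denotes the counting measure of actor $k$. As in \cite{HW}, we bound the level of activity. A stream is \emph{$M$-bounded} if no actor has more than $M$ events in a closed interval of length one. We assume nothing else about the data.

A forecaster outputs rates $\hl_k(t)>0$ that depend only on events strictly before $t$. The loss of a family of rates is the negative log likelihood
\[
\cL(\lambda)=\sum_{k=1}^p\Big(\int_0^T\lambda_k\,dt-\int_0^T\log\lambda_k\,dN_k\Big).
\]
A \emph{dynamic network} $h$ consists of baselines $\mu_k(t)$ and influence functions $h_{k,j}(t,\cdot)\ge0$ supported on $(0,1]$. Thus the unit of time is the longest delay. Its rates on the observed stream are
\[
\lambda^h_k(t)=\mu_k(t)+\sum_{j=1}^p\int_{(0,t)}h_{k,j}(t,t-s)\,dN_j(s).
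\]

\begin{definition}[Admissible network]
Fix $\mu_{\min}>0$, $B\ge1$, $\Delta\ge1$ and $\rho<1$. A dynamic network is \emph{admissible} if at every time $t$:
\begin{itemize}
\item $\mu_k(t)\ge\mu_{\min}$ and $\mu_k(t)+\sum_j\|h_{k,j}(t,\cdot)\|_\infty\le B$ for each $k$;
\item each $k$ has at most $\Delta$ parents, meaning actors $j$ with $h_{k,j}(t,\cdot)\ne0$;
\item the matrix $W_{k,j}(t)=\int h_{k,j}(t,u)\,du$ has row and column sums at most $\rho$.
\end{itemize}
\end{definition}

We write $h_k(t)=(\mu_k(t),h_{k,1}(t,\cdot),\dots,h_{k,p}(t,\cdot))$ for the $k$th row. For any row $v=(v_0,v_1,\dots,v_p)$, put
\[
\|v\|^2=v_0^2+\sum_{j\ge1}\|v_j\|_2^2,\qquad \gn v=\sum_{j\ge1}\|v_j\|_2 .
\]
Our method also outputs estimates $c_k(t)$ of the rows. Its \emph{regret} and \emph{tracking error} are
\[
R_T(h)=\cL(\hl)-\cL(\lambda^h),\qquad \Err_T(h)=\sum_k\int_0^T\|c_k(t)-h_k(t)\|^2\,dt .
\]
{\bf We seek to control both quantities at the optimal rate, for every $M$-bounded stream and every admissible network.} The network may be chosen after the stream is seen.

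Throughout, $A$ is an integer with
\[
A\ge\max\{A_0,\,M,\,B,\,\Delta,\,1/\mu_{\min},\,1/(1-\rho)\},
\]
where $A_0$ is a large absolute constant. Numerical constants are absorbed into powers of $A$, and $C$ denotes absolute constants. The forecaster knows $p$, $T$ and $A$.

\section{Online Learning}
\label{sec:online}
The forecaster is assembled from many bettors. This section recalls two known results and derives from them the bettor that we attach to each coefficient.

\subsection{Betting in Dynamic Environments}
The \emph{rounds} are the intervals $(i-1,i]$. A \emph{signal} is a signed measure $\sigma$ revealed as time passes, and a \emph{bet} is a function $\beta(t)$ determined by the past. The \emph{return} of $\beta$ in a round is $\int\beta\,d\sigma$ over that round. Its \emph{log-wealth} is the sum over rounds of $\log(1+\text{return})$, and is at most $\int_0^T\beta\,d\sigma$. All our returns lie in $[-\frac12,\frac12]$, where $\log(1+z)\ge z-z^2$.

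\emph{Fixed share} \cite{HeW}. Take $K$ bets, one of which is the default, and $\varpi\le\frac12$. Consider the Markov chain that starts at the default and, before each round, moves with probability $\varpi$ to a uniformly chosen bet. Weight each path by its probability times its wealth so far, and play the weighted average bet. The wealth of this strategy equals the expected wealth of the chain. Hence its log-wealth is at least that of any path with $S$ switches, minus
\begin{equation}\label{eq:share}
S\log(K/\varpi)+2\varpi T .
\end{equation}

\emph{Adaptive regret} \cite{HAK,HS}. Consider $1$-exp-concave losses on a compact convex subset of $\mathbb R^2$, with Lipschitz constant times diameter at most one. There is a deterministic algorithm, running $O(\log T)$ copies of Online Newton Step, whose regret is $O(\log^2T)$ on every interval of rounds.

\subsection{Betting with a Hint}
Let $H\ge A$ and $0<\eta\le A^{-3}H^{-4}$. Suppose we are given a \emph{feature} $g(t)$ with $|g|\le A^2$ and a \emph{hint} $\gamma(t)$ with $|\gamma|\le H^2$, both determined by the past. For $P$ in the convex hull of $\{(u,u^2):|u|\le2H^2\}$, define the bet
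\[
\beta_P=g\,(P_1-\gamma)+\eta g^2(P_2-2\gamma P_1+\gamma^2).
\]
Compute returns with the scaled signal $\eta\sigma/(4A^4)$. Run the adaptive algorithm on the losses $P\mapsto-\log(1+\text{return of }\beta_P)$, and combine its bet with the default $\beta_{(0,0)}$ by fixed share. We call the result $\xi$ the \emph{hinted bettor}.

\begin{lemma}\label{lem:bettor}
Suppose $|\sigma|$ gives mass at most $A^4$ to each round and $\sigma^-\le A^4\,dt$. Let $\Lambda\ge\max\{1,\log T,\frac13\log(2/\varpi)\}$. If $u(t)\in[-2H^2,2H^2]$ is constant on rounds and changes $S(u)$ times starting from $u(0)=0$, then
\[
\int_0^T\big(g(u-\gamma)-\xi\big)\,d\sigma\le2\eta A^4\int_0^Tg^2(u-\gamma)^2\,dt+\frac{4A^4}{\eta}\big(A\Lambda^2S(u)+2\varpi T\big).
\]
\end{lemma}

The quadratic term is integrated against time and not against events, so it is unaffected by where the stream places the atoms of $\sigma$. A coefficient that stays at zero incurs almost no switching cost. It remains to produce good hints.

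\section{Residuals and the Design}
\label{sec:design}

\subsection{Features}
A \emph{dictionary} is a set of $d$ orthogonal functions $\psi_r$ on $(0,1]$ that are constant on the $D$ cells $((i-1)/D,i/D]$ and satisfy $|\psi_r|\le1$ and $\sum_r\psi_r^2\le G$, where $G\ge1$. The features are
\[
x_0=1,\qquad x_{j,r}(t)=\int_{(0,t)}\psi_r(t-s)\,dN_j(s).
\]
We index them by $a$, and note that $|x_a|\le A$. A coefficient vector $v$ is identified with the row whose entries are $v_j=\sum_rv_{j,r}\psi_r$. Its rate is $v\cdot x$, and $|v|_1=\sum_a|v_a|$. A \emph{dictionary network} is an admissible network whose rows are coefficient vectors $\theta_k(t)$ with $|\theta_k(t)|_1\le H$, where $H=AG$. Its rates lie in $[1/A,A^2]$. Our forecasts will lie in $[\lambda_-,\lambda_+]=[1/(2A),2A^2]$.

\subsection{Whiteness tests}
Put
\[
\Lambda=\lceil\log(3pTD)\rceil,\quad L=A^{12},\quad n=A^{64}\Lambda,\quad\Omega=\{2\pi r/L:r\in\mathbb Z,\ |r|\le LD^2\}.
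\]
Divide time into left-open \emph{blocks} of length $n$, the last possibly incomplete, and into \emph{windows} of length $L$. For a complete block $I$, write $\|f\|_I^2=n^{-1}\int_If^2dt$.

The residual of actor $k$ is the measure $dE_k=dN_k-\hl_k\,dt$. The \emph{tests} are the constant function $1$ and the functions
\[
U_{l,\omega}(t)=\int_{(t_0,t)}e^{\ii\omega(s-t)}\,dE_l(s),\qquad 1\le l\le p,\ \omega\in\Omega,
\]
where $t_0$ is the left end of the window containing $t$. Actor $k$ is \emph{flagged} on a complete block $I$ if $|\int_IU\,dE_k|>n/L$ for some test $U$. Let $F_I$ be the number of flagged actors.

Let $I_1,\dots,I_m$ be the windows of $I$, where $m=n/L$. For a measure or density $\nu$ and $\omega\in(2\pi/L)\mathbb Z$, define
\[
\cF\nu(\omega)=n^{-1/2}\Big(\int_{I_i}e^{-\ii\omega t}\,d\nu\Big)_{i\le m}\in\mathbb C^m .
\]
Let $\cF^\circ$ agree with $\cF$, except that at $\omega=0$ the mean of the $m$ coordinates is subtracted. Then $\cF^\circ$ annihilates constant densities. The vectors $Z_j(\omega)=\cF^\circ N_j(\omega)$ are the columns of the design at frequency $\omega$. The next lemma is the central step of the paper.

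\begin{lemma}\label{lem:design}
Fix an $M$-bounded stream, a complete block $I$, any forecasts in $[\lambda_-,\lambda_+]$, and any static dictionary network $\theta$. Let $e_k=\|\hl_k-\theta_k\cdot x\|_I$. There are weights $\pi_j\ge0$ with $\sum_j\pi_j\le A(F_I+L^2\sum_ke_k^2)$ such that, for all $\omega\in\Omega$ and $b\in\mathbb C^p$,
\[
\Big\|\sum_jb_jZ_j(\omega)\Big\|_2\ge\frac3A\|b\|_\infty-\frac4{A^4}\|b\|_1-3A^7\sum_j\pi_j|b_j| .
\]
\end{lemma}

Without its last term this is a restricted eigenvalue condition. The lemma says that the total extent of its failure is proportional to the number of failed tests plus the squared distance from $\theta$, with no factor of $p$ or $D$.

\subsection{Estimating the network}
One badly behaved actor could be mistaken for a parent by many others. Algorithm~\ref{alg:refit} therefore first removes actors involved in approximate linear dependencies, using a fractional form of the covering argument of \cite{BE}. It then applies the group square-root lasso \cite{BCW,BLS}, with the forecaster's own past rates as the response.

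\begin{algorithm}[t]
\caption{Network estimate from a complete block $I$}
\label{alg:refit}
\begin{algorithmic}[1]
\STATE Set $\cK=\{1,\dots,p\}$ and give every actor load $0$
\WHILE{there are $j\in\cK$, $\omega\in\Omega$, $b\in\mathbb C^{\cK}$ with $b_j=1$, $\|b\|_1\le A^2$, $\|\sum_lb_lZ_l(\omega)\|_2\le1/A$}
\STATE Add $|b_l|$ to the load of each $l\in\cK$, and remove from $\cK$ all actors with load at least $1$
\ENDWHILE
\STATE For each $k$, return a minimizer $c_k$ of $\|\hl_k-c\cdot x\|_I+A^{-3}\gn c$ over coefficient vectors $c$ with $|c|_1\le H$ and all parents in $\cK$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refit}
In the setting of Lemma~\ref{lem:design}, the output of Algorithm~\ref{alg:refit} satisfies
\[
\sum_k\|c_k-\theta_k\|^2\le A^{55}\Big(F_I+\sum_ke_k^2\Big).
\]
\end{lemma}

\section{Proposed Algorithms}
\label{sec:alg}

\subsection{Proposed algorithm - influence functions in a known dictionary}
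Set $\eta=A^{-131}G^{-4}$, $\varpi=1/(T(pd+1)^2)$, $\kappa=1/(2\lambda_+^2)$ and $\chi(\ell)=1/\ell+2\kappa\ell$. Each actor $k$ has a signal $\sigma_k$, defined in Algorithm~\ref{alg:main}, and three groups of bettors.
\begin{itemize}
\item For each $a$, a hinted bettor $\xi_a$ has feature $x_a$, hint $c_{k,a}$ and signal $\chi(\hl_k)\sigma_k$.
\item For each ordered pair $(a,a')$, a hinted bettor $\xi_{aa'}$ has feature $-x_ax_{a'}$, hint $c_{k,a}c_{k,a'}$ and signal $\kappa\sigma_k$.
\item A fixed-share bettor $\zeta_3$ with signal $\sigma_k$ combines the default $0$ with the bets $A^{-49}\mathrm{Re}(\iota\bar U)$, where $U$ is a test and $\iota\in\{\pm1,\pm\ii\}$.
\end{itemize}
Here $\bar U(t)=U(t'+)$, where $t'$ is the last time before $t$ that is an event time or a multiple of $1/(A^{32}D^2)$. Each $|E_l|$ gives mass at most $A^3$ to a round, so $|U|\le A^{15}$, and between these sampling times $|U'|\le A^{16}D^2$. Therefore
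\begin{equation}\label{eq:hold}
|\bar U|\le A^{15},\qquad|\bar U-U|\le A^{-16}.
\end{equation}
The log likelihood has curvature only at event times. The purpose of the second group is to convert this into curvature averaged over time.

\begin{algorithm}[t]
\caption{Sparse Hawkes tracking}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $c_k=0$ for all $k$
\FOR{each time $t$ and each actor $k$}
\STATE Set $\zeta_1=c_k\cdot x+\sum_a\xi_a$ and $\zeta_2=-(c_k\cdot x)^2+\sum_{a,a'}\xi_{aa'}$
\STATE Define $\Phi(\ell)=\chi(\ell)\zeta_1+\kappa\zeta_2+\zeta_3-1-\kappa\ell^2$
\STATE If $\Phi(\lambda_+)\ge0$, set $\hl_k=\lambda_+$ and $d\sigma_k=-\hl_k\,dt$
\STATE Otherwise, if $\Phi(\lambda_-)\le0$, set $\hl_k=\lambda_-$ and $d\sigma_k=dN_k$
\STATE Otherwise, let $\hl_k$ be the least root of $\Phi$ in $(\lambda_-,\lambda_+)$ and set $d\sigma_k=dE_k$
\ENDFOR
\STATE After each round, update all bettors; after each complete block, replace all $c_k$ using Algorithm~\ref{alg:refit}
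\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tracking regret, known dictionary]\label{thm:dict}
For a dictionary network $\theta$, let $V$ be the sum over $k$ of the total variation of $t\mapsto\theta_k(t)$ in $|\cdot|_1$. Let $J\le\infty$ be the total number of changes of individual rows. On every $M$-bounded stream, and for every such $\theta$, Algorithm~\ref{alg:main} satisfies
\[
R_T(\theta)+A^{-C}\,\Err_T(\theta)\le A^CG^6\Lambda^2\,\cC,\qquad
\cC=p\min\{d^2,T^{1/3}\}+\min\{d^2J,(pT)^{1/3}V^{2/3}\}.
\]
\end{theorem}

For a single known influence function, scaled to have maximum one, $d=G=1$. With $A$ fixed, the regret against a fixed network is then $O(p\log^2(pTD))$, and each change to a row costs a further $O(\log^2(pTD))$.

\subsection{Proposed algorithm - influence functions unknown}
Let $\TV(f)$ be the total variation of a function on $(0,1]$ extended by zero, and put $|v|_{\rm BV}=|v_0|+\sum_j\TV(v_j)$. A \emph{BV network} is an admissible network with $|h_k(t)|_{\rm BV}\le B$ for all $k,t$. Its \emph{drift} $V$ is the sum over $k$ of the total variation of $t\mapsto h_k(t)$ in $|\cdot|_{\rm BV}$. Different edges may have different shapes, including the rectangular shape and truncations of the exponential and delayed exponential shapes in \cite{HW}.

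\begin{theorem}[Tracking regret, unknown influence functions]\label{thm:bv}
Run Algorithm~\ref{alg:main} with $2A$ in place of $A$, using the Haar dictionary on $D$ cells, where $D$ is the least power of two with $D\ge T+2A^2p$. On every $M$-bounded stream, and for every BV network $h$ with drift $V$,
\[
R_T(h)+A^{-C}\,\Err_T(h)\le A^C\log^9(pT)\,\Big(pT^{1/3}+(pT)^{1/3}V^{2/3}\Big).
\]
\end{theorem}

Neither theorem requires knowledge of $V$ or $J$. Since the regret may be negative, the two terms on the left should be read together. A network far from the running estimate is not merely matched by the forecasts; it is outperformed in proportion to its squared distance. This gives a meaning to network inference when no network generated the data.

\begin{corollary}[Network recovery]\label{cor:rec}
Let $\mathcal R$ be the right side of Theorem~\ref{thm:bv}.
\begin{itemize}
\item[(a)] On an $M$-bounded stream, every BV network with $\cL(\lambda^h)\le\cL(\hl)+\Gamma$ has $\Err_T(h)\le A^C(\mathcal R+\Gamma)$.
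\item[(b)] Suppose the stream is generated by a BV network $h$, and $M\ge20B(1-\rho)^{-2}\log(epT/\alpha)$. With probability at least $1-2\alpha$, the stream is $M$-bounded and $\Err_T(h)\le A^C(\mathcal R+\log(1/\alpha))$.
\end{itemize}
\end{corollary}

\section{Computational Complexity}
\label{sec:comp}
There are $O(p^3d^2)$ hinted bettors, each storing $O(\log T)$ numbers, and $O(p^2LD^2)$ weights for the tests. All features and bets are piecewise constant, with $O(pAD+A^{32}D^2)$ pieces per round. On each piece, the forecast requires a root of the cubic $\ell\Phi(\ell)$. The loop of Algorithm~\ref{alg:refit} runs at most $p$ times, and each pass solves at most $p|\Omega|$ second-order cone programs. Its last line solves $p$ more. Only the events of the current block and of the preceding round are kept.

Thus the memory and the arithmetic operations per unit of time are bounded by a fixed polynomial in $p$, $D$, $A$ and $\log T$. Its degree does not depend on $\Delta$. In Theorem~\ref{thm:bv}, $D$ grows with $T$, so the method runs in polynomial time but does not have small memory.

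Approximate solvers suffice. One may end the loop when no vector achieves the value $1/(2A)$, which replaces $A$ by $2A$ in the first term on the right of \eqref{eq:cert}. An error of $1/T$ in the lasso objective adds at most $1/T$ to $e'$ in Appendix~\ref{app:refit}. A root with $|\Phi|\le1/T$ adds at most $A^3p$ to the bound.

\section{Lower Bound}
\label{sec:lower}
The rate in Theorem~\ref{thm:bv} cannot be improved, even with unlimited computation.

\begin{theorem}\label{thm:lower}
Let $\Delta=1$, $\mu_{\min}=1$, $\rho=\frac12$, $B=4$ and $p\ge2$. Suppose $M,T\ge C\log(pT)$ and $0\le V\le pT/\log(pT)$. For every forecaster there are an $M$-bounded stream and a BV network $h$ with drift at most $V$ such that
\[
R_T(h)\ge\frac{pT^{1/3}+(pT)^{1/3}V^{2/3}}{C\log^{1/3}(pT)} .
\]
\end{theorem}

For $M$ of order $\log(pT)$, Theorems~\ref{thm:bv} and~\ref{thm:lower} agree up to logarithmic factors. The first term is forced by static networks with unknown influence functions. When the second term dominates, it is forced by drifting weights with a known rectangular influence function. In both constructions the graph is known, so not knowing it costs only logarithmic factors.

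\section{Conclusion}
Sparse, drifting Hawkes networks with unknown influence functions can be tracked in polynomial time at the minimax rate, up to logarithmic factors, with no assumption on the stream beyond bounded activity. The conditioning of the design need not be assumed, because the forecaster is compensated whenever it fails.

The results have three limitations. The exponent of $A$ is large: the proof gives $C=150$ in Theorem~\ref{thm:dict}, and we make no claim of practicality for these parameter values. The bounds concern the loss summed over actors, since gains on some actors pay for losses on others. Finally, as in \cite{HW}, the forecasts need not be the rates of any Hawkes network.

\appendices

\section{Proof of Lemma \ref{lem:bettor}}
Put $\eta'=\eta/(4A^4)$. At $P=(u,u^2)$ the bet is $\varphi+\eta\varphi^2$, where $\varphi=g(u-\gamma)$ and $|\varphi|\le3A^2H^2\le1/\eta$. The bet is therefore at most $2|\varphi|$ in absolute value, and its return $z$ satisfies $|z|\le\frac32\eta A^2H^2\le\frac12$. By convexity, all $\beta_P$ have returns in $[-\frac12,\frac12]$.

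Within a round, Cauchy--Schwarz gives $z^2\le4\eta'^2A^4\int\varphi^2d|\sigma|=\eta'\eta\int\varphi^2d|\sigma|$. Since $\sigma-|\sigma|=-2\sigma^-$,
\begin{equation}\label{eq:prod}
\log(1+z)\ge z-z^2\ge\eta'\Big(\int\varphi\,d\sigma-2\eta A^4\int\varphi^2\,dt\Big).
\end{equation}

The losses of the adaptive algorithm are $1$-exp-concave because $\beta_P$ is affine in $P$. The gradient of $\beta_P$ has norm at most $2A^2$, so the losses are $\eta A^2$-Lipschitz. The domain has diameter at most $5H^4$, and $5\eta A^2H^4\le1$. Hence the adaptive regret bound applies.

Consider the path that follows the default when $u=0$ and the adaptive algorithm otherwise. It switches at most $S(u)$ times, and $u$ has at most $S(u)$ maximal intervals on which it is a nonzero constant. By \eqref{eq:share} and the adaptive regret bound, the log-wealth of $\xi$ is at least that of $\varphi+\eta\varphi^2$ minus $A\Lambda^2S(u)+2\varpi T$. It is also at most $\eta'\int\xi\,d\sigma$. Sum \eqref{eq:prod} over rounds and divide by $\eta'$. \qed

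\section{Proof of Lemma \ref{lem:design}}
\emph{Fourier preliminaries.} Parseval's identity on each window gives
\begin{equation}\label{eq:pars}
\|f\|_I^2=\frac1L\sum_{\omega\in(2\pi/L)\mathbb Z}\|\cF f(\omega)\|_2^2 .
\end{equation}
For a row $v$, let $v^\circ$ be the rate obtained by convolving circularly within each window. That is, for $t\in I_i$,
\[
v^\circ(t)=v_0+\sum_j\int_{I_i}v_j\big((t-s)\bmod L\big)\,dN_j(s).
\]
Writing $\widetilde v_j(\omega)=\int v_j(u)e^{-\ii\omega u}du$, we have
\begin{equation}\label{eq:circ}
\cF^\circ v^\circ(\omega)=\sum_j\widetilde v_j(\omega)Z_j(\omega).
\end{equation}
On a window, $v\cdot x-v^\circ$ is a signed sum of at most $2M$ truncated translates of each $v_j$. They come from the events in the last unit of time of this window and of the previous one. Taking $L^2$ and $L^1$ norms on each window gives, respectively,
\begin{equation}\label{eq:edge}
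\|v\cdot x-v^\circ\|_I\le\frac{2A}{\sqrt L}\gn v,\qquad
\|\cF(v\cdot x-v^\circ)(\omega)\|_2\le\frac{2A}{\sqrt L}\sum_j\|v_j\|_1 .
\end{equation}

\emph{The weights.} Call $k$ \emph{good} if it is not flagged and $e_k\le1/L$, and \emph{bad} otherwise. There are at most $F_I+L^2\sum_ke_k^2$ bad actors. Let $\Psi=\sum_{r\ge0}W^r$, whose row and column sums are at most $A$. The weights $\pi_j=\sum_{k\text{ bad}}\Psi_{j,k}$ have the required sum.

\emph{Residuals of good actors are nearly orthogonal.} Fix $\omega\in\Omega$ and omit it from the notation. Split the double integral over each window into the parts $s<t$, $s>t$ and $s=t$. Distinct actors have no common event times, so
\[
n\langle\cF E_k,\cF E_l\rangle=\mathbf 1_{k=l}\,N_k(I)+\int_IU_{l,\omega}\,dE_k+\overline{\int_IU_{k,\omega}\,dE_l}\,.
\]
If $k$ and $l$ are good, each integral has modulus at most $n/L$. The constant test gives $N_k(I)/n\ge\lambda_--1/L$. Centering at $\omega=0$ changes the inner product by $|E_k(I)E_l(I)|/(nm)\le1/L$.

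Put $y_k=\cF^\circ E_k$. The Gram matrix of the good $y_k$ is thus a diagonal matrix with entries at least $1/(2A)$, plus a matrix with entries of modulus at most $4/L$. For $q$ supported on good actors it follows that
\begin{equation}\label{eq:white}
\Big\|\sum_kq_ky_k\Big\|_2\ge\frac{\|q\|_\infty}{\sqrt{2A}}-\frac{2\|q\|_1}{\sqrt L}.
\end{equation}

\emph{From residuals to the design.} Let $\Theta$ be the matrix with entries $\widetilde\theta_{k,j}(\omega)$, so that $|\Theta_{k,j}|\le W_{k,j}$. Put $Y_k=Z_k-\sum_j\Theta_{k,j}Z_j$. By \eqref{eq:circ},
\[
Y_k-y_k=\cF^\circ(\hl_k-\theta_k\cdot x)+\cF^\circ(\theta_k\cdot x-\theta_k^\circ).
\]
For good $k$, \eqref{eq:pars} and \eqref{eq:edge} give $\|Y_k-y_k\|_2\le\sqrt L\,e_k+2A/\sqrt L\le3A/\sqrt L$. A window holds at most $ML$ events of an actor, so $\|Z_k\|_2\le A\sqrt L$ and $\|Y_k\|_2\le2A\sqrt L$ for every $k$.

Given a row vector $b$, let $q=b(\mathrm{Id}-\Theta)^{-1}$, so that $\sum_jb_jZ_j=\sum_kq_kY_k$. The Neumann series gives $|q_k|\le\sum_j|b_j|\Psi_{j,k}$. Hence
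\[
\|q\|_1\le A\|b\|_1,\qquad q_{\rm bad}:=\sum_{k\text{ bad}}|q_k|\le\sum_j\pi_j|b_j| .
\]
Also $\|b\|_\infty\le2\|q\|_\infty$, since $b=q-q\Theta$ and $W$ has column sums below one. Applying \eqref{eq:white} to the good part of $q$,
\[
\Big\|\sum_jb_jZ_j\Big\|_2\ge\frac{\|b\|_\infty/2-q_{\rm bad}}{\sqrt{2A}}-\frac{(2+3A)A}{\sqrt L}\|b\|_1-2A\sqrt L\,q_{\rm bad}.
\]
Substituting $\sqrt L=A^6$ and using $A\ge A_0$ proves the lemma. \qed

\section{Proof of Lemma \ref{lem:refit}}
\label{app:refit}
\emph{Few actors are removed.} By Lemma~\ref{lem:design}, each vector $b$ used in the loop satisfies
\[
3A^7\sum_j\pi_j|b_j|\ge\frac3A-\frac1A-\frac4{A^2}\ge\frac1A .
\]
So each pass raises the $\pi$-weighted total load by at least $1/(3A^8)$. No load ever exceeds $1+A^2$, so there are at most $3A^8(1+A^2)\sum_j\pi_j$ passes. Each pass adds at most $A^2$ to the total load, and each removed actor has load at least one. Therefore
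\begin{equation}\label{eq:removed}
p-|\cK|\le A^{14}\Big(F_I+L^2\sum_ke_k^2\Big).
\end{equation}

\emph{The remaining design is well conditioned.} When the loop ends, all $j\in\cK$, $\omega\in\Omega$ and $b\in\mathbb C^{\cK}$ satisfy
\begin{equation}\label{eq:cert}
|b_j|\le A\Big\|\sum_lb_lZ_l(\omega)\Big\|_2+A^{-2}\|b\|_1 .
\end{equation}
Indeed, either $\|b\|_1\ge A^2|b_j|$, or the stopping condition applies to $b/b_j$.

Let $v$ be a coefficient vector with all parents in $\cK$. Each $v_j$ is a step function on $D$ cells, so $|\widetilde v_j(\omega)|\le\TV(v_j)/|\omega|\le2D\|v_j\|_2/|\omega|$. In Parseval's identity $\|v_j\|_2^2=L^{-1}\sum_\omega|\widetilde v_j(\omega)|^2$, the frequencies outside $\Omega$ therefore contribute at most $(2/\pi^2)\|v_j\|_2^2\le\frac14\|v_j\|_2^2$.

Apply \eqref{eq:cert} with $b_l=\widetilde v_l(\omega)$ and take the norm $(L^{-1}\sum_{\omega\in\Omega}|\cdot|^2)^{1/2}$. Minkowski's inequality, \eqref{eq:pars} and \eqref{eq:circ} give $\frac{\sqrt3}2\|v_j\|_2\le A\|v^\circ\|_I+A^{-2}\gn v$. By \eqref{eq:edge},
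\begin{equation}\label{eq:compat}
\|v_j\|_2\le2A\|v\cdot x\|_I+2A^{-2}\gn v .
\end{equation}

\emph{The lasso step.} At most $M$ events of an actor affect a given time, and at most $2M$ affect a given round. So for any $f$ supported on $(0,1]$, Cauchy--Schwarz gives
\begin{equation}\label{eq:upper}
\int_{i-1}^i\Big(\int f(t-s)\,dN_j(s)\Big)^2dt\le2A^2\|f\|_2^2 .
\end{equation}
Fix $k$. Let $\theta'$ be $\theta_k$ with the parents outside $\cK$ deleted, and let $\mathcal P$ be its set of parents. Put $o_k=\sum_{j\notin\cK}\|\theta_{k,j}\|_2$. By \eqref{eq:upper}, $e'=\|\hl_k-\theta'\cdot x\|_I$ is at most $e_k+2Ao_k$.

The vector $\theta'$ is feasible. For $v=c_k-\theta'$, optimality and the triangle inequality give
\[
\|v\cdot x\|_I+A^{-3}\gn v\le2e'+2A^{-3}\sum_{j\in\mathcal P}\|v_j\|_2
\le2e'+\frac4A\Big(\|v\cdot x\|_I+A^{-3}\gn v\Big),
\]
where the second step uses \eqref{eq:compat} and $|\mathcal P|\le A$. So the left side is at most $4e'$. By \eqref{eq:upper}, $|v_0|\le\|v\cdot x\|_I+2A\gn v$. Hence $\|v\|\le A^5e'$ and $\|c_k-\theta_k\|\le A^7(e_k+o_k)$.

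Finally, $\|\theta_{k,j}\|_2^2\le AW_{k,j}$, so
\[
\sum_ko_k^2\le\Delta A\sum_{j\notin\cK}\sum_kW_{k,j}\le A^2(p-|\cK|).
\]
Together with \eqref{eq:removed} and $L^2=A^{24}$, this proves the lemma. \qed

\section{Proof of Theorem \ref{thm:dict}}
All losses and squared errors are at most $A^4G^2$ per actor and round, so we may assume $\cC<pT$.

\emph{Step 1: reduction to networks that are constant on blocks.} Let $v_{k,I}$ be the variation of $\theta_k$ on block $I$. Then $\sum_{k,I}\min\{1,v_{k,I}\}\le\min\{J,V,pT\}\le\cC$. Replace $\theta$ on each block by its value at the right endpoint. This increases neither $J$ nor $V$.

On $I$, the rate of $k$ moves by at most $A^2\min\{1,v_{k,I}\}$, and its row moves by at most $4A^2\min\{1,v_{k,I}\}$ in squared norm. The loss therefore changes by at most $2nA^4\cC$, and the old tracking error is at most twice the new one plus $8nA^2\cC$. So we may assume that $\theta$ is constant on blocks. By the same count, the squared norms of the jumps of its rows sum to at most $4A^2\cC$.

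\emph{Step 2: linearization.} Fix $k$, and write $z=\theta_k\cdot x$ and $\ell=\hl_k$. Define
\[
Q=\frac{z-\ell}\ell-\kappa(z-\ell)^2=\chi(\ell)z-\kappa z^2-1-\kappa\ell^2 .
\]
Since $z,\ell\le\lambda_+$, Taylor's theorem gives $\log(z/\ell)\le Q$. The regret $R_k$ on actor $k$ thus satisfies
\begin{equation}\label{eq:lin}
R_k\le\int Q\,dN_k-\int(z-\ell)\,dt=\int Q\,dE_k-\kappa\int\ell(z-\ell)^2dt ,
\end{equation}
and $\kappa\ell\ge1/(16A^5)$.

Let $w$ be any function with $|w|\le\frac12$. Because $2\lambda_-\le z\le\lambda_+/2$, we have $Q\le-\frac12$ when $\ell=\lambda_+$ and $Q\ge\frac12$ when $\ell=\lambda_-$. In each of the three cases of Algorithm~\ref{alg:main}, it follows that
\[
(Q+w)\,dE_k\le(Q+w)\,d\sigma_k\qquad\text{and}\qquad\Phi(\ell)\,d\sigma_k\le0
\]
as measures. Subtracting,
\begin{equation}\label{eq:split}
\int(Q+w)\,dE_k\le\int(z-\zeta_1)\chi(\ell)\,d\sigma_k+\int(-z^2-\zeta_2)\kappa\,d\sigma_k+\int(w-\zeta_3)\,d\sigma_k .
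\end{equation}

\emph{Step 3: each flag earns a gain.} Let $F_k$ be the number of blocks on which $k$ is flagged. On such a block, some $U$ and $\iota$ have $\int_I\mathrm{Re}(\iota U)\,dE_k\ge n/(\sqrt2L)$. Set $w=A^{-49}\mathrm{Re}(\iota\bar U)$ there, and set $w=0$ on all other blocks. By \eqref{eq:hold},
\[
\int w\,dE_k\ge F_k\,A^{-49}\frac n{4L}=\tfrac14A^3\Lambda F_k .
\]
The returns of these bets have absolute value at most $A^{-31}$, so their squares sum to at most $A^2\Lambda$ on a block. The path $w$ has at most $2F_k$ switches, and each costs at most $A\Lambda$ in \eqref{eq:share}. Hence $\int(w-\zeta_3)\,d\sigma_k\le(A^2+2A)\Lambda F_k+2$, and
\begin{equation}\label{eq:gain}
\int(w-\zeta_3)\,d\sigma_k-\int w\,dE_k\le2-\Lambda F_k .
\end{equation}

\emph{Step 4: the hinted bettors.} Assign the target $u^*=\theta_{k,a}$ to $\xi_a$, and the target $u^*=\theta_{k,a}\theta_{k,a'}$ to $\xi_{aa'}$. The first two terms on the right of \eqref{eq:split} are the sum, over these bettors, of the integral of $g(u^*-\gamma)-\xi$ against the bettor's signal. These signals satisfy the hypotheses of Lemma~\ref{lem:bettor}, since $\chi(\ell)\le2A+1$ and $\kappa\le1$.

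Fix a mesh $s\in[0,1]$ and let $X$ be uniform on $[0,1)$. Put $u=s\lfloor u^*/s+X\rfloor$, or $u=u^*$ if $s=0$. Then $\mathbb Eu=u^*$, zero is rounded to zero, and
\[
\mathbb E(u-\gamma)^2\le(u^*-\gamma)^2+s^2\mathbf 1_{u^*\ne0}.
\]
A jump of size $y$ in $u^*$ changes $u$ with probability at most $|y|/s$. We apply Lemma~\ref{lem:bettor} to $u$ and take expectations. The randomness occurs only in the analysis.

For the quadratic terms, write $v=\theta_k-c_k$ and use $\theta_{k,a}\theta_{k,a'}-c_{k,a}c_{k,a'}=\theta_{k,a}v_{a'}+v_ac_{k,a'}$. Both $\sum_ax_a^2\theta_{k,a}^2$ and $\sum_ax_a^2c_{k,a}^2$ are at most $A^2H^2$. Summing over the bettors of actor $k$,
\[
\sum g^2(u^*-\gamma)^2\le5A^4G^2\sum_ax_a^2v_a^2 .
\]
By \eqref{eq:upper} and orthogonality of the dictionary, the integral of $\sum_ax_a^2v_a^2$ over a round is at most $2A^2\|v\|^2$. Also $\sum_rx_{j,r}^2\le M^2G$, so $\sum_{a:\theta_{k,a}\ne0}x_a^2\le2A^3G$ and $\sum g^2\mathbf 1_{u^*\ne0}\le6A^6G^2$. With $\eta=A^{-131}G^{-4}$, the quadratic terms of all actors total at most
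\[
A^{-120}\Err_T(\theta)+s^2pT .
\]

For the switching terms, an actor has at most $6A^2d^2$ nonzero targets at any time, with absolute sum at most $2H^2$. The variation of all the targets of all actors is at most $3HV$. Hence $\mathbb E\sum S(u)\le12A^2G^2\,\Sigma_s$, where
\[
\Sigma_s=p\min\{d^2,1/s\}+\min\{d^2J,V/s\},
\]
and the second entry of each minimum is omitted if $s=0$. The terms $2\varpi T$ total at most $4p$. So the switching terms total at most $A^{139}G^6\Lambda^2\Sigma_s$.

Let $s_1=T^{-1/3}$ if $T^{1/3}<d^2$, and $s_1=0$ otherwise. Let $s_2=(V/pT)^{1/3}$ if $(pT)^{1/3}V^{2/3}<d^2J$, and $s_2=0$ otherwise. Since $\cC<pT$, the mesh $s=\max\{s_1,s_2\}$ is at most one. It gives $s^2pT+\Sigma_s\le2\cC$.

\emph{Step 5: the gains pay for the hints.} Define
\[
\mathcal G=\Lambda\sum_kF_k+\frac1{16A^5}\sum_k\int_0^T(\hl_k-\theta_k\cdot x)^2dt .
\]
Summing \eqref{eq:lin}, \eqref{eq:split} and \eqref{eq:gain} over $k$, and using Step 4,
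\begin{equation}\label{eq:almost}
R_T(\theta)+\mathcal G\le A^{-120}\Err_T(\theta)+A^{140}G^6\Lambda^2\cC .
\end{equation}
The first block contributes at most $npA^2$ to the tracking error. On each later block the hints were computed from the previous block, to which Lemma~\ref{lem:refit} applies. Using the bound on jumps from Step 1 and $n=A^{64}\Lambda$,
\begin{align*}
\Err_T(\theta)&\le npA^2+2A^{55}\Big(n\sum_kF_k+\sum_k\int_0^T(\hl_k-\theta_k\cdot x)^2dt\Big)+8nA^2\cC\\
&\le2A^{119}\mathcal G+9A^{66}\Lambda\cC .
\end{align*}
Thus $\mathcal G\ge2A^{-120}\Err_T(\theta)-\Lambda\cC$. Substituting in \eqref{eq:almost} and undoing Step 1 proves the theorem. \qed

\section{Proof of Theorem \ref{thm:bv}}
As in Step 1 above, with $|\cdot|_{\rm BV}$ in place of $|\cdot|_1$, we may take $h$ to be constant on rounds. This costs $A^{O(1)}\min\{V,pT\}$, which is at most $A^{O(1)}(pT)^{1/3}V^{2/3}$.

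For a function $f$ on $(0,1]$, let $f^+$ equal the supremum of $f$ on each of the $D$ cells. Then $f^+\ge f$ and $\int(f^+-f)\le\TV(f)/D$. Moreover,
\begin{equation}\label{eq:env}
\TV(f_1^+-f_2^+)\le\TV(f_1-f_2).
\end{equation}
To see this, note that on each cell $f_1^+-f_2^+$ lies between the infimum and the supremum of $f_1-f_2$. The variation of a step function is convex in its values, so it is largest when each value is at one of these two extremes. Such values are limits of values of $f_1-f_2$ at points of successive cells.

Let $\theta$ be $h$ with every influence function $f$ replaced by $f^+$. Parents and supremum norms are unchanged. Row and column sums grow by at most $pB/D\le(1-\rho)/2$, so $\theta$ is admissible with parameters bounded by $2A$.

The rates of $\theta$ dominate those of $h$, so the logarithmic part of the loss does not increase. At most $2M$ events of an actor affect a round, and therefore
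\[
\cL(\lambda^\theta)\le\cL(\lambda^h)+2MBpT/D,\qquad\sum_k\int_0^T\|\theta_k-h_k\|^2dt\le B^2pT/D .
\]
Both error terms are $O(A^2p)$.

The Haar dictionary consists of $\mathbf 1_{(0,1]}$ and, for each dyadic interval of length at least $2/D$, the function equal to $1$ on its left half and $-1$ on its right half. It has $d=D$ and $G=1+\log_2D$. The coefficient of a step function $f$ on a dyadic interval is at most the oscillation of $f$ there. Thus each of the $G$ levels, including the constant, has absolute coefficient sum at most $\TV(f)$.

By \eqref{eq:env}, $|\theta_k(t)|_1\le GB$, and the variation of $\theta$ in $|\cdot|_1$ is at most $GV$. Theorem~\ref{thm:dict} applies with $\cC\le pT^{1/3}+(pT)^{1/3}(GV)^{2/3}$. Since $G$ and $\Lambda$ are $O(\log(ApT))$, the result follows. \qed

\section{Proof of Corollary \ref{cor:rec}}
\label{app:rec}
Part (a) is immediate. For (b), let the forecaster output the rate $1$ once the stream ceases to be $M$-bounded. We use the likelihood formula for point processes \cite[Ch.~7]{DV}. With respect to counting measure on the number and labels of the events and Lebesgue measure on their ordered times, $e^{-\cL(\lambda^h)}$ is the density of the stream generated by $h$. For any forecaster, $e^{-\cL(\hl)}$ has integral at most one. Hence $\mathbb Ee^{-R_T(h)}\le1$, and $R_T(h)\ge-\log(1/\alpha)$ with probability at least $1-\alpha$.

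It remains to show that the stream is $M$-bounded with probability at least $1-\alpha$. Put $\delta=(1-\rho)/2$ and $\varepsilon=\delta^2/(5B)$. Fix an actor $l$ and an integer $0\le i<T$, and let $f_j=\varepsilon\mathbf 1_{j=l}\mathbf 1_{[i,i+2]}$. Define $g\ge0$ on $(0,T]$ as the Neumann series solution of
\[
g_j(s)=f_j(s)+(1+\delta)\sum_k\int_s^Th_{k,j}(t,t-s)\,g_k(t)\,dt .
\]
By the bound on row sums, the integral operator here has norm at most $(1+\delta)\rho\le1-\delta$ on $L^1$. So $\sum_j\|g_j\|_1\le2\varepsilon/\delta$, and then $g_j\le\varepsilon+4B\varepsilon/\delta\le\delta$. It follows that $e^{g_j}-1\le(1+\delta)g_j$, and
\[
\sum_k\Big(\int g_k\,dN_k-\int(e^{g_k}-1)\lambda^h_k\,dt\Big)
\ge\varepsilon N_l([i,i+2])-(1+\delta)\sum_k\int g_k\mu_k\,dt\ge\varepsilon N_l([i,i+2])-1 .
\]
The exponential of the left side is the terminal value of a nonnegative local martingale started at one. Thus $\mathbb P(N_l([i,i+2])>M)\le e^{1-\varepsilon M}\le\alpha/(pT)$. A union bound over $l$ and $i$ completes the proof. \qed

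\section{Proof of Theorem \ref{thm:lower}}
Put $T'=T/\log(pT)$. Take positive integers $K_1,K_2$, and set $K=K_1K_2$ and $\epsilon=C_1\sqrt{K/T'}$, where $C_1$ is a large constant. We will choose them so that $\epsilon\le\frac14$.

Form $\lfloor p/2\rfloor$ disjoint parent--child pairs, and give every actor baseline $1$. Divide time into $K_1$ periods, each containing at least $\lfloor T/(3K_1)\rfloor$ slots of the form $(3r,3r+3]$. Divide $(0,1]$ into $K_2$ equal bins. For each pair, period and bin, let the influence of the parent on the child be $\frac14\pm\epsilon$. This defines $2^{\lfloor p/2\rfloor K}$ networks, with row and column sums at most $\frac12$.

\emph{The signs can be recovered.} Draw a stream from one of these networks. Each parent is a Poisson process of rate one. Call a slot \emph{clean} for a pair if the parent has exactly one event in the slot and that event is in the middle third. Slots are clean independently, with probability $e^{-3}$. Since $K\le T'/(16C_1^2)$, Chernoff's bound shows that, with probability at least $0.9$, every pair has $\Omega(T/K_1)$ clean slots in every period.

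Given the parents, the children are Poisson processes. In a given bin of delays after the event of a clean slot, the child's rate is $\frac54\pm\epsilon$. Each sign is therefore observed through a Poisson count over total time $\Omega(T/K)$. Thresholding this count fails with probability $\exp(-\Omega(\epsilon^2T/K))$. For large $C_1$, all signs are recovered with probability at least $0.8$.

By Appendix~\ref{app:rec}, whose bound on activity uses only admissibility, the stream is $M$-bounded with probability at least $0.9$. So there are disjoint sets of $M$-bounded streams, one for each network, each having probability at least $\frac12$ under its own network.

\emph{The regret.} Suppose a forecaster has regret at most $R$ against all these networks on all $M$-bounded streams. Then $e^{-\cL(\hl)}$ has integral at least $e^{-R}/2$ over each of the disjoint sets. Its total integral is at most one, so
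\[
R\ge(\lfloor p/2\rfloor K-1)\log2 .
\]

\emph{Choice of $K$.} Let $c_1>0$ be a small constant. First take $K_1=1$ and $K_2=K=\lfloor c_1T'^{1/3}\rfloor$. Then $K\ge4$ because $T'\ge C$, and $\epsilon K\le1$. So $\epsilon\le\frac14$, the networks are static, and $|h_k|_{\rm BV}\le2+2\epsilon K\le4$. This gives $R=\Omega(pT'^{1/3})$, which suffices if $V<p$.

If $V\ge p$, take $K_2=1$ and $K_1=K=\lfloor c_1T'^{1/3}(V/p)^{2/3}\rfloor\ge4$. Then $\epsilon\le\frac14$ because $V\le pT'$. Also $|h_k|_{\rm BV}\le2$, and the drift is at most $2p\epsilon K\le V$. This gives $R=\Omega((pT')^{1/3}V^{2/3})$, which suffices in this case. \qed

\section{Notation Legend}
\begin{tabular}{p{.2\linewidth}p{.7\linewidth}}
Symbol & Meaning\\\hline
$p,\ T,\ M$ & Number of actors, horizon, and bound on events per actor per unit time\\
$A$ & Common bound on $M$, $B$, $\Delta$, $1/\mu_{\min}$ and $1/(1-\rho)$\\
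$V,\ J$ & Total drift and total number of row changes\\
$d,\ D,\ G$ & Size, resolution and overlap of the dictionary; $H=AG$\\
$\hl_k,\ c_k,\ E_k$ & Forecast, estimated row and residual measure of actor $k$\\
$L,\ n,\ \Lambda$ & Window length, block length, and $\lceil\log(3pTD)\rceil$\\
$U_{l,\omega},\ Z_j(\omega)$ & Residual test and design column at frequency $\omega$\\
$F_I,\ F_k$ & Number of flags on block $I$, and number of flags of actor $k$\\
$\sigma_k,\ \xi$ & Signal of actor $k$, and a hinted bettor
\end{tabular}

\end{document}
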